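\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gen}{\mathcal{L}}

\title{A vertex cover of size $k$ limits greedy local search to $2^k(n-k+1)$ steps
and random uphill search to $O_k(n\log n)$ expected steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search climbs a fitness landscape one bit at a time, and the length of the climb depends on the valued constraints that represent the landscape.
For $n$ Boolean variables and constraints with a vertex cover of size $k$, Kaznatcheev (2026) bounded greedy local search by $2^{2k}(n-k+1)$ steps and random uphill local search by $2^kn(n-k)$ expected steps, against a lower bound of order $2^k(n-k)$.
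How long do the two searches really take?
I prove that greedy local search takes at most $2^k(n-k+1)-1$ steps.
This is optimal up to a factor $1+o(1)$ whenever $(n-k)/\log(k+1)\to\infty$.
I also prove that random uphill local search takes at most $2^{O(k2^k)}\,n\log n$ expected steps, or $2^{O(k^3)}\,n\log n$ if the constraints are binary.
The order $n\log n$ is optimal for every fixed $k\ge1$.
Finally, for constraints of unrestricted arity, a doubly exponential dependence on $k$ cannot be avoided in any bound of the form $g(k)\,n^{2-\delta}$: for every $\delta>0$, a vertex cover of size $O_\delta(\log\log n)$ already allows $n^{2-\delta}$ expected steps.
\end{abstract}

\section{Introduction}

A common way to attack a combinatorial optimization problem is to take some assignment and improve it by small changes.
The problem is given by a \emph{fitness function} $\C:\{0,1\}^V\to\mathbb{Z}$ on $n=|V|$ Boolean variables.
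Making two assignments \emph{adjacent} when they differ in one variable turns this function into a \emph{fitness landscape}.
A flip is \emph{improving} if it strictly raises fitness, and an assignment without improving flips is a \emph{local peak}.
An \emph{ascent} is a sequence of improving flips that ends at a local peak, and its \emph{length} is the number of flips.
Since finding a local peak is PLS-complete already for quadratic fitness functions \citep{JPY,SY}, guarantees of efficiency have to come from additional structure.

Two rules for choosing among the improving flips have received particular attention.
\emph{Greedy} local search takes a flip of largest gain and follows a \emph{steepest ascent}.
\emph{Random uphill} local search takes a uniformly random improving flip and follows a \emph{random ascent}.
Bounded treewidth of the constraints makes neither rule efficient.
Steepest ascents can be exponentially long at bounded treewidth \citep{CCKW}, and even at pathwidth two \citep{KVA}.
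At pathwidth three, the same holds for all ascents from a given assignment \citep{KV}.

A small vertex cover does help.
\citet{stars} showed that a cover of size $k$ guarantees that \emph{some} ascent from each assignment has length at most $2^k(n-k+1)-1$.
They also showed that the longest steepest ascent on a star, where $k=1$, has length exactly $2(n-1)$.
\citet{Kaz} then analysed the two rules for every $k$.
He bounded steepest ascent by $2^{2k}(n-k+1)$ and the expected length of random ascent by $2^kn(n-k)$, and he gave instances where all ascents from one assignment have length at least $\frac{9}{128}2^k(n-k)$.
To my knowledge, these are the best previous bounds for general $k$.
They leave a gap of order $2^k$ for steepest ascent and a gap of order $n$ for random ascent.

I address both gaps in three steps.
First, I describe landscapes with a small vertex cover as families of linear functions.
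Second, I bound steepest ascent by $2^k(n-k+1)-1$ (Theorem~\ref{thm:steep}), and the expected length of random ascent by $2^{O(k2^k)}n\log n$ (Theorem~\ref{thm:random}).
So greedy local search meets the bound previously known for the shortest ascent, and the fixed-parameter bound for random uphill local search drops from quadratic to near-linear.
Third, I give three constructions that limit further improvement:
\begin{itemize}
\item Steepest ascent can take $2^k(n-k-4\lceil\log_2k\rceil)-1$ steps or more, whenever $k\ge1$ and $n-k\ge4\lceil\log_2k\rceil+2$ (Example~\ref{ex:steep}).
\item Random ascent can take $\Omega(2^k(n-k)\log(n-k))$ expected steps, whenever $k\ge1$ and $n-k$ exceeds an absolute constant (Example~\ref{ex:nlogn}).
\item For every $\delta>0$ and infinitely many $n$, random ascent can take $n^{2-\delta}$ expected steps with $k=O_\delta(\log\log n)$, if the arity of the constraints is unrestricted (Example~\ref{ex:quad}).
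\end{itemize}

\section{Representing fitness landscapes by backgrounds and leaves}

Following \citet{KCJ}, I identify a fitness function with its multilinear expansion
$\C(x)=\sum_{S\in\mathcal S}w(S)\prod_{v\in S}x_v$, where the weights $w(S)$ are nonzero integers.
This is an instance of the Boolean \emph{valued constraint satisfaction problem} (VCSP), and the \emph{scopes} $S\in\mathcal S$ are the edges of its constraint hypergraph.
The instance is \emph{binary} if no scope has more than two variables.

\begin{definition}[Vertex cover; \citealp{stars,Kaz}]
A set $K\subseteq V$ is a \emph{vertex cover} of $\C$ if every scope has at most one variable outside $K$.
\end{definition}

Fix a vertex cover $K$ and write $k=|K|$, $M=V\setminus K$ and $m=n-k$.
I call the variables in $M$ \emph{leaves} and the assignments $z\in\{0,1\}^K$ \emph{backgrounds}.
The set $K$ is a vertex cover exactly when every background induces a linear function of the leaves:
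\begin{equation}
\C(zy)=w^z_\emptyset+\sum_{i\in M}w^z_i\,y_i .
\end{equation}
In particular, any choice of $2^k$ integer linear functions defines an instance with vertex cover $K$.

In background $z$, leaf $i$ \emph{prefers} $1$ if $w_i^z>0$, prefers $0$ if $w_i^z<0$, and has no preference otherwise.
It is \emph{unsatisfied} if it has a preferred value and holds the other one.
Flipping a leaf is improving exactly when the leaf is unsatisfied, and the gain is then $|w^z_i|$.

\begin{definition}[Deficit and type]
The \emph{deficit} of an assignment $x$ with respect to a background $z$ is $D^z(x)=\max_y\C(zy)-\C(x)$.
Two leaves have the same \emph{type} if their weights have the same sign ($+$, $-$ or $0$) in every background.
\end{definition}

The deficit $D^z$ is defined for all assignments, so it falls at every step of an ascent, whatever the current background is.
When the current background is $z$, it equals the sum of $|w^z_i|$ over the unsatisfied leaves.

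I will run random ascents in continuous time, using a standard device.
Give every variable an independent Poisson clock of rate one.
When a variable's clock rings, flip the variable if that is improving.
The next flip is then uniform among the improving ones, so the flips form a random ascent.
Let $T$ be the time at which a local peak is reached.
There are fewer than $2^n$ flips and each takes expected time at most one, so $\E T<\infty$.
Flips occur at rate at most $n$, so
\begin{equation}\label{eq:time}
\E[\text{length of the random ascent}]\le n\,\E T .
\end{equation}

\section{Upper bounds on steepest and random ascent}

In both bounds, the vertex cover appears only in the analysis and the initial assignment is arbitrary.
For steepest ascent I use the partial sums of sorted leaf weights, with which \citet{Kaz} counted the leaf flips in one background.
He counted flips in the cover separately, which cost a second factor of $2^k$.
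But a greedy flip in the cover gains at least as much as the best leaf flip, so it can be charged to the same partial sums.

\begin{theorem}\label{thm:steep}
If a Boolean VCSP-instance on $n$ variables has a vertex cover of size $k$, then every steepest ascent, with ties broken arbitrarily, has length at most $2^k(n-k+1)-1$.
\end{theorem}

\begin{proof}
Fix a background $z$.
List the numbers $|w^z_i|$ as $a_1\le\dots\le a_m$, and put $s_j=a_1+\dots+a_j$ and $s_0=0$.
Define the \emph{rank} of an assignment $x$ with background $z$ as the least $j\in\{0,\dots,m\}$ with $D^z(x)\le s_j$.

Suppose that the ascent visits such an $x$ of rank $j\ge1$.
Since $D^z(x)>s_{j-1}$, some unsatisfied leaf lies outside the first $j-1$ positions of the list, and flipping it would gain at least $a_j$.
So the step taken from $x$ gains at least $a_j$, whichever variable it flips.
Every later assignment $x'$ therefore has $D^z(x')\le s_j-a_j=s_{j-1}$, and has smaller rank if its background is $z$.
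After an assignment of rank $0$, the ascent has no further assignment with background $z$.

Hence each background occurs in at most $m+1$ assignments of the ascent.
The ascent contains at most $2^k(m+1)$ assignments, and its length is one less than this number.
\end{proof}

For random ascent, passing the $m$ ranks one at a time leads to a quadratic bound.
I will replace the ranks by logarithmically many levels for each type of leaf.

\begin{theorem}\label{thm:random}
Suppose that a Boolean VCSP-instance on $n$ variables has a vertex cover of size $k$, where $1\le k<n$, and that its leaves have $R$ types.
Then a random ascent has expected length at most
\[
(2^kR)^{O(k)}\cdot n\log n,
\]
where the implied constant is absolute.
This is at most $2^{O(k2^k)}n\log n$ in general, and at most $2^{O(k^3)}n\log n$ for binary instances.
\end{theorem}

The idea is that leaves of one type follow the same rule, whatever their weights are.
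So if a weighted set of them contains few unsatisfied leaves, then a set of twice the size should also contain few.
One moderately long stay in the background will then satisfy the larger set.
The difficulty is that the background depends on the leaves, so it might be entered only at atypical moments.
I control this by drift analysis, with a potential adapted to the weights of the instance (for this general approach, see \citealp{DG}).
The next lemma supplies the potential for a single type.

Let $I$ be a finite set and $c\in[0,1]^I$, and write $\|c\|=\sum_ic_i$.
For $u\in\{0,1\}^I$ and $q\in[0,1]$, define
\[
P=1+q\|c\|,\qquad Z=\sum_{i\in I}c_i(u_i-q),\qquad \Phi_c(u,q)=Z^2P^{-3/2}+2P^{-1/2}.
\]
Thus $\Phi_c$ is small when $c\cdot u$ is close to the value it would have for a set of density $q$.
For $b\in\{0,1\}$, let
\[
\Gen_b\phi(u,q)=\sum_{i\in I}\bigl(\phi(u[i\mapsto b],q)-\phi(u,q)\bigr)+(b-q)\,\frac{\partial\phi}{\partial q}(u,q).
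\]
This is the drift of $\phi$ when each $u_i$ is set to $b$ at rate one and $q$ moves with velocity $b-q$.

\begin{lemma}\label{lem:phi}
\emph{(a)} For both values of $b$, we have $\Gen_b\Phi_c\le3-\Phi_c/4$.

\emph{(b)} Let $A\ge1$, and let $c'\in[0,1]^I$ satisfy $1+\|c'\|\le2(1+\|c\|)$.
If $c\cdot u<1$, $\Phi_c(u,q)\le A$ and $\Phi_{c'}(u,q)\le2A$, then $c'\cdot u\le52A^2$.
\end{lemma}

\begin{proof}
(a) Write $\dot P=(b-q)\|c\|$, so that $\sum_ic_i(b-u_i)=\dot P-Z$.
The terms of this sum all have the same sign and have absolute value at most one. Hence
\[
\Gen_bZ^2=2Z(\dot P-Z)+\sum_ic_i^2(b-u_i)^2-2Z\dot P\le-2Z^2+|Z|+|\dot P| .
\]
Since $P$ does not depend on $u$, it follows that
\[
P^{3/2}\,\Gen_b\Phi_c\le-2Z^2+|Z|+|\dot P|-\dot P\Bigl(1+\frac{3Z^2}{2P}\Bigr).
\]
If $b=1$, then $\dot P\ge0$ and the last two terms sum to at most $0$.
If $b=0$, then $\dot P=-(P-1)$ and they sum to at most $2(P-1)+\frac32Z^2$.
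Using $|Z|\le1+Z^2/4$, both cases give $P^{3/2}\Gen_b\Phi_c\le2P-Z^2/4$.
So $\Gen_b\Phi_c\le\frac52P^{-1/2}-\Phi_c/4\le3-\Phi_c/4$.

(b) We have $Z=c\cdot u-(P-1)<2-P$.
If $P\ge4$, this gives $|Z|\ge P/2$ and thus $A\ge\Phi_c\ge P^{1/2}/4$.
So $P\le16A^2$, which also holds if $P<4$.
Let $P'$ and $Z'$ be the quantities for $c'$.
Then $P'\le1+q(1+2\|c\|)\le2P\le32A^2$, and $Z'^2\le2A(32A^2)^{3/2}\le400A^4$.
Therefore $c'\cdot u\le P'+|Z'|\le52A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a background $z$. I will bound the expected time spent in $z$ before $T$.
Write $D=D^z$.
Below, $I$ ranges over the types, viewed as sets of leaves, that have a preference in $z$.
For a leaf $i$ of such a type, let $u_i=0$ if it holds the value that it prefers in $z$, and $u_i=1$ otherwise.
This defines $u$ for assignments with any background.

\medskip\noindent\textbf{Levels.}
For real $d\ge1$, let $c_i(d)=\min(1,|w_i^z|/d)$, and let $c_I(d)$ be the restriction of the vector $c(d)$ to $I$.
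For assignments with background $z$,
\begin{equation}\label{eq:mass}
D<d\quad\Longleftrightarrow\quad c(d)\cdot u<1 .
\end{equation}
Indeed, either side implies that all unsatisfied leaves have $|w_i^z|<d$, and then $c(d)\cdot u=D/d$.

Let $d_0=1+\sum_i|w^z_i|$.
As long as $d_j>1$, let $d_{j+1}$ be the least $d\in[1,d_j]$ such that
\begin{equation}\label{eq:double}
1+\|c_I(d)\|\le2\bigl(1+\|c_I(d_j)\|\bigr)\quad\text{for all }I .
\end{equation}
Each function $1+\|c_I(d)\|$ is continuous and nonincreasing in $d$, with values in $[1,m+1]$.
If $d_{j+1}>1$, then one of these functions has doubled between $d_j$ and $d_{j+1}$.
So the sequence ends with $d_J=1$ for some
\[
J\le J^*:=1+R\log_2(m+1).
\]
The \emph{level} of any assignment $x$ is the number of $h\in\{1,\dots,J\}$ with $D(x)<d_h$.
It never decreases along an ascent.
An assignment of level $j$ with background $z$ has $D<d_j$.

\medskip\noindent\textbf{The potential.}
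Attach to each type $I$ an auxiliary number $q_I\in[0,1]$, initially $0$.
If $I$ has no preference in the current background, its leaves cannot flip, and I keep $q_I$ constant.
Otherwise there is a common value $b\in\{0,1\}$ to which $u_i$ is set whenever a leaf $i\in I$ rings, and I let $q_I$ move with velocity $b-q_I$.
The pair $(x,q)$ is a Markov process.
Its generator $\Gen$ is the sum of the differences over all improving flips, plus the derivative along the motion of $q$.

For $0\le j\le J$, put
\[
U_j=\sum_I\Phi_{c_I(d_j)}(u_I,q_I),\qquad W_j=\sum_{h=j}^J2^{j-h}U_h .
\]
Flips in the cover do not change these functions.
The term of a type has drift zero if that type has no preference, and obeys Lemma~\ref{lem:phi}(a) otherwise.
In background $z$, every $I$ has a preference.
Writing $\mathbf 1_z$ for the indicator that the background is $z$, we get $\Gen U_j\le3R-\mathbf 1_zU_j/4$, and so
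\begin{equation}\label{eq:driftW}
\Gen W_j\le6R-\mathbf 1_zW_j/4 .
\end{equation}

Set $A=96\cdot2^kR$.
Consider a time $t<T$ at which the background is $z$ and the level is $j$.
Call it \emph{final} if $j=J$.
If $j<J$, call it \emph{irregular} when $W_j\ge A$ and \emph{regular} when $W_j<A$.

\medskip\noindent\textbf{Final time.}
At a final time $D<1$, so $D=0$ by integrality.
An ascent contains at most one assignment with $D=0$.
Unless that assignment is a local peak, it is left at rate at least one.
Hence the expected final time is at most $1$.

\medskip\noindent\textbf{Irregular time.}
Define
\[
G_j=\ln\Bigl(1+\frac{W_j}{A}\Bigr)-j\ln2=\ln\Bigl(2^{-j}+\frac1A\sum_{h=j}^J2^{-h}U_h\Bigr),
\]
and let $G(x,q)=G_j(x,q)$ where $j$ is the level of $x$.
The second expression shows that $G_j$ is nonincreasing in $j$.
Since flips never lower the level, $\Gen G\le\Gen G_j$ at every state of level $j$.
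By concavity of the logarithm and \eqref{eq:driftW},
\[
\Gen G\le\frac{\Gen W_j}{A+W_j}\le\frac{6R}{A}-\mathbf 1_z\,\frac{W_j}{4(A+W_j)} .
\]
The subtracted term is nonnegative, and it is at least $1/8$ at irregular times.
Also $0\le U_h\le m^2+2R$, which gives $-J\ln2\le G\le\ln(m^2+2)\le2\ln(m+1)$.

The function $G$ is smooth in $q$, both $G$ and $\Gen G$ are bounded, and $\E T<\infty$.
So Dynkin's formula \citep[see][]{Davis} applies: the expected change of $G$ between times $0$ and $T$ is $\E\int_0^T\Gen G\,dt$.
Since $48R/A=2^{-k-1}$, this yields
\begin{equation}\label{eq:irregular}
\E[\text{irregular time}]\le8J\ln2+16\ln(m+1)+2^{-k-1}\,\E T .
\end{equation}

\medskip\noindent\textbf{Regular time.}
Fix $t$, condition on the history up to $t$, and suppose that $t$ is regular with level $j$.
Then $U_j<A$ and $U_{j+1}<2A$, and $c(d_j)\cdot u<1$ by \eqref{eq:mass}.
By \eqref{eq:double}, Lemma~\ref{lem:phi}(b) applies to each type, so
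\[
c(d_{j+1})\cdot u\le52RA^2 .
\]
Let $\Lambda=104RA^2$.
With probability $\Lambda^{-k}$, no variable of $K$ rings in the interval $(t,t+\ln\Lambda]$.
Given this event, the background stays $z$, satisfied leaves stay satisfied, and each unsatisfied leaf is still unsatisfied at the end with probability $1/\Lambda$.
So $c(d_{j+1})\cdot u$ ends with conditional expectation at most $1/2$.
By Markov's inequality it ends below $1$ with conditional probability at least $1/2$, and then the level has risen by \eqref{eq:mass}.

Thus a regular time $t$ is followed by a rise of level in $(t,t+\ln\Lambda]$ with probability at least $\Lambda^{-k}/2$.
The level rises at most $J$ times, so in every run the set of times $t$ followed by such a rise has measure at most $J\ln\Lambda$.
Integrating over $t$ gives
\begin{equation}\label{eq:regular}
\E[\text{regular time}]\le2J\Lambda^k\ln\Lambda .
\end{equation}

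\medskip\noindent\textbf{Adding up.}
Sum the three kinds of time over all $2^k$ backgrounds.
The last term of \eqref{eq:irregular} contributes $\E T/2$, which is finite and can be moved to the left. This leaves
\[
\E T\le2^{k+1}\bigl(1+8J^*\ln2+16\ln(m+1)+2J^*\Lambda^k\ln\Lambda\bigr).
\]
As $\Lambda\le2^{20}4^kR^3$, we have $\E T\le(2^kR)^{O(k)}\log n$, and \eqref{eq:time} gives the first bound.

There are always at most $3^{2^k}$ types.
In a binary instance, $w^z_i$ is an affine function of $z$.
The type of $i$ then records the position of its coefficient vector in $\mathbb R^{k+1}$ relative to $2^k$ hyperplanes, one for each $z$.
The maximum number $F(N,d)$ of sign vectors of $N$ hyperplanes in $\mathbb R^d$ obeys the standard recurrence $F(N,d)\le F(N-1,d)+2F(N-1,d-1)$, so $F(N,d)\le(2N+1)^d$.
Hence $R=2^{O(k^2)}$ for binary instances.
\end{proof}

\section{Lower bounds on steepest and random ascent}

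\citet{Kaz} obtained his lower bound by leading the cover along a \emph{snake}, that is, an induced path of the $k$-cube, and blocking its progress until the leaves have flipped.
All three examples below build on this use of leaves to block flips in the cover.
I write $[\,\cdot\,]$ for the indicator of a condition.

To match the leading constant of Theorem~\ref{thm:steep}, the ascent has to use nearly all backgrounds.
So I replace the snake by a Hamiltonian path, and spend $O(\log k)$ leaves on ruling out its shortcuts.

\begin{example}\label{ex:steep}
Let $k\ge1$, $\ell=\lceil\log_2k\rceil$ and $m\ge4\ell+2$.
I construct a steepest ascent of length at least $2^k(m-4\ell)-1$.

Let $N=2^k$, and let $z^1,\dots,z^N$ be a Hamiltonian path of the $k$-cube, such as a Gray code.
For convenience, put $z^0=z^2$ and $z^{N+1}=z^{N+2}=z^N$.
Label the variables of $K$ by distinct vectors of $\mathbb F_2^\ell$.
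As for the syndrome of a Hamming code, let $\chi(z)$ be the sum of the labels of the variables that are $1$ in $z$.
The $k$ neighbours of any background then have distinct values of $\chi$.

Divide the leaves into four \emph{registers} $r_0,\dots,r_3$ of $\ell$ leaves each, two \emph{triggers} $g_0,g_1$, and $m-4\ell-2$ \emph{followers}.
Read register indices modulo $4$ and trigger indices modulo $2$.
Let $\gamma_t=\lfloor t/2\rfloor\bmod2$, so that $\gamma_{t+2}\ne\gamma_t$.
With $\Delta$ for Hamming distance, define for $1\le t\le N$:
\begin{align*}
\mathrm{lock}_t(y)&=\Delta(r_t,\chi(z^t))+[g_{t-1}\ne\gamma_{t-1}],\\
\mathrm{work}_t(y)&=2\Delta(r_{t+2},\chi(z^{t+2}))+2\,\#\{\text{followers}\ne t\bmod2\}+[g_t\ne\gamma_t],\\
\C(z^ty)&=2mt-2mN\,\mathrm{lock}_t(y)-\mathrm{work}_t(y).
\end{align*}
These functions are linear in $y$, so $K$ is a vertex cover.
Call $z^t$ \emph{open} if $\mathrm{lock}_t(y)=0$.
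An open $z^t$ has fitness in $(2m(t-1),2mt]$, and a background that is not open has fitness at most $0$.

I claim that the steepest ascent reaches each $z^t$ with
\begin{equation}\label{eq:inv}
r_s=\chi(z^s)\text{ for }s\in\{t-1,t,t+1\},\qquad g_{t-1}=\gamma_{t-1},\qquad g_t\ne\gamma_t,
\end{equation}
and with all followers different from $t\bmod2$.
Choose the initial assignment so that this holds for $t=1$, and suppose that it holds for $t$.
Then $z^t$ is open, and $r_{t-1},r_t,r_{t+1},g_{t-1}$ do not change while the ascent stays in $z^t$.

Since the cube is bipartite, a neighbour $z^s$ of $z^t$ has $s-t$ odd.
So its lock tests $r_{t-1}$ or $r_{t+1}$.
If $t<N$, these registers hold the $\chi$-values of the neighbours $z^{t-1}$ and $z^{t+1}$, so no other neighbour is open.
Moving to an earlier background on the path lowers fitness.
Hence the only possible improving flip in $K$ leads to $z^{t+1}$, for $t<N$, and it requires $g_t=\gamma_t$.

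The steepest ascent therefore first flips all followers and the unsatisfied leaves of $r_{t+2}$, gaining $2$ each time.
It then flips $g_t$, gaining $1$.
If $t<N$, it then moves to $z^{t+1}$, where \eqref{eq:inv} and the condition on the followers hold for $t+1$.
The total length is at least $N(m-4\ell-1)+N-1=2^k(m-4\ell)-1$.
\end{example}

The next example shows that the logarithm in Theorem~\ref{thm:random} is needed.
It adapts the star of \citet[Example~2]{stars}, in which some leaves drive the centre back and forth and the others follow the centre.
For random ascent, I replace the individual driving leaves by groups of geometrically increasing size.
These groups finish flipping at roughly evenly spaced times.
To repeat the star $\Omega(2^k)$ times, I use the fact that the $d$-cube contains a snake with at least $\kappa2^d$ vertices, for every $d\ge0$ and an absolute constant $\kappa>0$ \citep{snake}.

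\begin{example}\label{ex:nlogn}
Let $k\ge1$ and $m\ge20200$.
I construct a random ascent of expected length $\Omega(2^km\log m)$.

Let $J\ge2$ be the largest integer with $\sum_{j=1}^J100^j\le m/2$.
Take disjoint groups of leaves $M_1,\dots,M_J$ with $|M_j|=100^j$.
Call their members \emph{timers} and the remaining leaves \emph{followers}.
Choose a \emph{centre} variable $s\in K$.
For $b\in\{0,1\}$, define the penalty
\[
p_b(s,y)=\sum_{j=1}^J(2m)^{J+1-j}\bigl(1+[s\ne j\bmod2]\bigr)\,\#\{i\in M_j:y_i\ne b\}+\#\{\text{followers}\ne s\}.
\]
Under this penalty, timers prefer $b$ and followers prefer the value of $s$.
Suppose that $M_j$ is the first group with a timer different from $b$.
Then $s=j\bmod2$ is the strictly better value of the centre.
Indeed, $M_j$ favours it by at least $(2m)^{J+1-j}$, while flipping $s$ changes all the other terms by at most $m(2m)^{J-j}$ in total.

Let $v^1,\dots,v^S$ be a snake on the other $k-1$ variables of $K$, with $S\ge\kappa2^{k-1}$.
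Let $H$ be an integer larger than all values of $p_0$ and $p_1$, and let $b_t=\lceil t/2\rceil\bmod2$. Define
\[
\C(v^tsy)=\begin{cases}
tH-p_{b_t}(s,y)&\text{if $t$ is odd},\\
tH-SH\cdot\#\{\text{timers}\ne b_t\}&\text{if $t$ is even},
\end{cases}
\]
and give fitness $0$ to all assignments off the snake.
Start at $v^1$ with all other variables $0$.
At an odd position $t$, the move to $v^{t+1}$ is improving exactly when all timers equal $b_t$, and no other move of the $k-1$ snake variables is improving.
At an even position, the only improving flip is the move to the next position.
So every ascent reaches every odd position $t$, and it arrives there with all timers different from $b_t$.

Measure time from such an arrival, and put $\theta_j=j\ln100$.
Let $E_j$ be the event that all timers of $M_1,\dots,M_{j-1}$ have rung by time $\theta_j-2$, and that some timer of $M_j$ has not rung by time $\theta_j$. Then
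\[
\Pr[E_j]\ge1-\sum_{h<j}100^he^{2-\theta_j}-(1-100^{-j})^{100^j}\ge1-\frac{e^2}{99}-\frac1e>0.55 ,
\]
so $\Pr[E_j\cap E_{j+1}]\ge1/10$ for $j<J$.

On $E_j$, the ascent is still at $v^t$ at time $\theta_j$, and the better value of the centre is $j\bmod2$ throughout $(\theta_j-2,\theta_j]$.
Fix a follower.
If the centre rings in the first half of this interval and the follower rings in the second half, then the follower equals $j\bmod2$ at time $\theta_j$.
The intervals for $j$ and $j+1$ are disjoint.
So their four ringing events are independent of each other and of the timers' clocks, and each has probability $1-1/e>1/2$.
Hence, with probability at least $1/160$, the follower flips between times $\theta_j$ and $\theta_{j+1}$ while the ascent is at $v^t$.

Summing over followers, indices $j<J$ and odd positions, the expected length is at least
\[
\frac S2\cdot\frac m2\cdot\frac{J-1}{160}=\Omega(2^km\log m).
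\]
For $k=1$, the instance is a star of binary constraints.
\end{example}

It remains to explain why Theorem~\ref{thm:random} depends so much more strongly on $k$ than the quadratic bound of \citet{Kaz}.
With many types, a polylogarithmic number of backgrounds can single out any one of polynomially many blocks of leaves, one binary digit at a time.
The last example uses this to keep preparing fresh blocks, which then drive the cover around a short cycle.

\begin{example}\label{ex:quad}
Fix an integer $c\ge1$; implied constants in this example may depend on $c$.
For infinitely many $n$, I construct an instance with $k=O(\log\log n)$ and a random ascent of expected length at least $n^{2-1/c}$.

Let $\ell$ be a large integer and $\sigma=4(c+1)\ell$.
Let $Q=2^h$ be the least power of two greater than $(\ell+1)\sigma$.
Put $N=2^\ell Q$ and $\beta=\lceil(\ell N)^{1/c}\rceil$.
The leaves consist of \emph{blocks} $B_0,\dots,B_{N-1}$ of $\beta$ leaves each, and $N\beta$ \emph{followers}.
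Thus $m=2N\beta$.
A block is \emph{full} if all its leaves are $1$, and \emph{empty} if all are $0$.

\medskip\noindent\textbf{The cover.}
Let $g_0,\dots,g_{Q-1}$ be a cyclic Gray code on $h$ bits.
Then
\[
(g_0,g_0),\ (g_1,g_0),\ (g_1,g_1),\ (g_2,g_1),\ \dots,\ (g_0,g_{Q-1})
\]
is a cycle of length $2Q$ in the $2h$-cube.
It is induced, because adjacent points agree in one half, and two listed points agree in one half only if they are consecutive on the cycle.

Let $K$ consist of $2h$ groups of $2c$ variables, and mark $c$ variables in each group.
So $k=4ch=O(\log\ell)=O(\log\log n)$.
If the vector of group parities of a background lies on the cycle, call its position $p\in\{0,\dots,2Q-1\}$ the \emph{phase} of the background.
Call the parity of the sum of all marked variables the \emph{mode}.
From phase $p$, every flip in $K$ leads to phase $p\pm1$ modulo $2Q$, or to a background without a phase.
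For each of the two modes, exactly $c$ flips lead to phase $p+1$ with that mode.

\medskip\noindent\textbf{The fitness function.}
Give each index $t\in\{0,\dots,N-1\}$ the phase $t\bmod2Q$, the \emph{round} $r(t)=\lfloor t/Q\rfloor$, and the \emph{slot} $\lfloor(t\bmod Q)/\sigma\rfloor$.
The phase determines the slot and the parity of the round.
The last index of each round has slot greater than $\ell$.
Number binary digits from $1$, starting with the least significant.
If $t$ has slot $b\in\{1,\dots,\ell\}$, let $\nu(t)$ be digit $b$ of $r(t)+1$. Otherwise let $\nu(t)=0$.

Let $\lambda=2m$. Fitness is the negative of the following cost.
A background without a phase costs $\lambda^{N+1}$.
In phase $p$ and mode $\nu$, with $b$ the slot of $p$, the cost is a sum of three parts:
\begin{enumerate}
\item For each $t$ of phase $p$, each leaf of $B_t$ with value $1$ costs $\lambda^{N-t}$ if $\nu=\nu(t)$, and $\lambda^{N+1}$ otherwise.
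\item Consider each $t$ with $r(t)\not\equiv r(p)\pmod2$.
If $b=0$, each leaf of $B_t$ with value $0$ costs $1$.
If $1\le b\le\ell$ and digit $b$ of $r(t)$ differs from $\nu$, each leaf of $B_t$ with value $1$ costs $1$.
\item Each follower different from $p\bmod2$ costs $1$.
\end{enumerate}
The cost is linear in the leaves, so $K$ is a vertex cover.
Parts 2 and 3 total at most $m$, and $\beta+m<\lambda$.
So if the phase is that of $t$, the mode is $\nu(t)$, and $B_t$ is the only nonempty block of that phase, then
\begin{equation}\label{eq:cost}
\lambda^{N-t}\le\text{cost}<\lambda^{N-t+1}.
\end{equation}
Start in phase $Q$ and mode $0$, with the blocks of rounds $0$ and $1$ full and all other leaves $0$.

\medskip\noindent\textbf{The scheduled process.}
Using the same clocks, define a second process that goes through \emph{stages} $t=Q,\dots,N-Q-1$.
In stage $t$, its background has the phase of $t$ and mode $\nu(t)$.
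Its leaves move to their preferred values when they ring, as usual.
The stage ends with the first ring, and flip, of one of the $c$ variables that lead to the next phase with mode $\nu(t+1)$.
All other rings in $K$ are ignored.
The lengths of the stages are independent exponential variables of rate $c$, and they are independent of the clocks of the leaves.

Let $E$ be the event that both of the following hold:
\begin{itemize}
\item in every stage $t$, some leaf of $B_t$ does not ring;
\item in every round $1,\dots,2^\ell-2$, every leaf rings during each of the slots $0,\dots,\ell$.
\end{itemize}
All leaves of a block ring within a given stage with probability $\prod_{i=1}^\beta\frac{i}{i+c}\le c!/\beta^c$.
A given leaf misses the $\sigma$ stages of a slot with probability $(\frac c{c+1})^\sigma\le e^{-4\ell}$.
Since $mN\le8^\ell\ell^{O(1)}$,
\[
\Pr[\text{not }E]\le\frac{c!}{\ell}+mNe^{-4\ell}\longrightarrow0\qquad(\ell\to\infty).
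\]

Assume $E$.
I claim that each round $r$ begins with its own blocks full, and with the blocks of all other rounds of the same parity empty.
This holds for $r=1$.
During round $r$, slot $0$ fills all blocks in rounds of the opposite parity.
Each slot $b\in\{1,\dots,\ell\}$ then empties those whose round differs from $r+1$ in digit $b$, and does not affect the others.
So the claim holds for $r+1$, and it already holds throughout the last stage of round $r$.

During round $r$, a block in a round of the same parity can change only in the stage of its own phase, and then only towards $0$.
Consequently, throughout stage $t$:
\begin{itemize}
\item $B_t$ is the only nonempty block of its phase;
\item $B_{t+1}$ is full, and is the only nonempty block of its phase;
\item $B_{t-1}$ is nonempty.
\end{itemize}
For the last point, $B_{t-1}$ is nonempty when stage $t$ begins, by $E$ or by the initial assignment.
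It can change during stage $t$ only if $t$ starts a round, and then only towards $1$.

\medskip\noindent\textbf{The random ascent follows the schedule.}
On $E$, the cost in stage $t$ satisfies \eqref{eq:cost}.
The $c$ scheduled flips lead to a cost below $\lambda^{N-t}$, by \eqref{eq:cost} for $t+1$, so they are improving.
A flip to the next phase with the wrong mode, or to a background without a phase, leads to a cost of at least $\lambda^{N+1}$.
A flip to the previous phase leads to a cost of at least $\lambda^{N-t+1}$ in either mode, since $B_{t-1}$ is nonempty.
So the improving flips in $K$ are exactly the scheduled ones.
On $E$, the random ascent therefore coincides with the scheduled process through all its stages.

A given follower rings in both of two consecutive stages with probability $(c+1)^{-2}$.
If it does so and $E$ holds, then it flips in the second of these stages.
For large $\ell$, the expected length of the random ascent is thus at least
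\[
N\beta\,(N-2Q-1)\bigl((c+1)^{-2}-\Pr[\text{not }E]\bigr)=\Omega(N^2\beta)=\Omega(n^2/\beta).
\]
Finally, $\beta^c=O(\ell N)=o(n)$, because $n\ge2N\beta$ and $\beta/\ell\to\infty$.
So the expected length is at least $n^{2-1/c}$ for all large $\ell$.
\end{example}

Now suppose that, for some $\delta>0$, the expected length of random ascent is at most $g(k)\,n^{2-\delta}$ on all instances with a vertex cover of size $k$.
Example~\ref{ex:quad} with $c\ge2/\delta$ gives $g(k)\ge n^{\delta/2}\ge2^{\delta\ell/2}$, where $2^{k/(4c)}=Q=\Theta(\ell^2)$.
Hence $g(k)\ge2^{2^{\Omega_\delta(k)}}$ for infinitely many $k$.

\section{Conclusion}

By Theorem~\ref{thm:steep} and Example~\ref{ex:steep}, the worst-case length of steepest ascent with a vertex cover of size $k\ge1$ is $(1+o(1))\,2^k(n-k)$ whenever $(n-k)/\log(k+1)\to\infty$.
By Theorem~\ref{thm:random} and Example~\ref{ex:nlogn}, the worst-case expected length of random ascent is $\Theta(n\log n)$ for every fixed $k\ge1$.
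So at bounded vertex cover number, the worst cases of the two rules differ by a logarithmic factor.

As the cover grows, random ascent changes its behaviour at $k=\Theta(\log\log n)$.
Theorem~\ref{thm:random} gives $n^{1+o(1)}$ expected steps when $k\le(1-\varepsilon)\log_2\log_2n$ for a fixed $\varepsilon>0$.
Example~\ref{ex:quad} reaches $n^{2-\delta}$ at a larger multiple of $\log\log n$, and there the quadratic bound of \citet{Kaz} is nearly optimal.
That example uses constraints of growing arity.
For binary constraints, I do not know whether the factor $2^{O(k^3)}$ in Theorem~\ref{thm:random} can be lowered to $2^{O(k)}$.

\end{document}
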